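# Two non-local sensors identify a reaction-diffusion equation: global uniqueness and optimal rates from finitely many noisy samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a reaction-diffusion equation whose diffusivity, reaction coefficient and initial condition are all unknown. We prove that almost every fixed pair of non-local sensors determines both coefficients from one uncontrolled trajectory. The same pair works for all smooth coefficients and for all initial conditions that excite a possibly very sparse set of modes. No single sensor has this property, and neither does any finite set of pointwise sensors. For analytic coefficients, the sensors may be supported in an arbitrarily short interval, and the minimax error from $N$ samples with step $\Delta$ and noise level $\delta$ is $\exp(-\Theta(n_*))$, where $n_*=\min\{N,\log\frac1\delta,(\frac1\Delta\log\frac1\delta)^{1/3}\}$, provided $N\Delta n_*$ is large enough. For $C^r$ coefficients and sensors spread over the whole domain, it is $n_*^{-r+O(\sqrt r)}$. The lower bounds hold for any finite number of sensors.

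## I. Introduction and Considered Model

Modal controllers and observers for reaction-diffusion equations (RDEs) are built from the eigenvalues and eigenfunctions of the spatial operator. When this operator is unknown, one would like to learn it from a few sensors, read at finitely many times, without preparing the initial state.

Katz, Giordano and Batenkov [1] approached this task by exponential fitting. They estimate the leading eigenvalues from one non-local output, to first order in the size of a finite tail of unwanted modes. In [2] they prove super-exponential decay of the corresponding condition numbers, analyze Prony's method, and reconstruct a potential numerically. However, eigenvalues do not determine the operator. Moreover, the recovery of the initial modes in [1] presumes that the projections of the sensor on the unknown eigenfunctions are known. This leaves open whether finitely many non-local outputs determine the equation itself.

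Classical identifiability results use pointwise or full-state observations [3], [4]. Suzuki and Murayama [5] showed that, for known diffusivity, two boundary traces determine the potential and an initial state that excites every mode. See [6] for recent results with one passive pointwise measurement. Generic measurements are known to identify finite-dimensional sets and models [7]–[10], and identification with one known random input is studied in [11], [12]. In our problem there is no input, the output has two components, and the unknowns are three functions.

We consider the RDE
$$z_t=(p(x)z_x)_x+q(x)z,\qquad z(0,t)=z(1,t)=0,\qquad z(\cdot,0)=f,\tag{1}$$
with the non-local measurements
$$y(t)=\mathcal Cz(\cdot,t)\in\mathbb R^2,\qquad \mathcal Cu:=\Big(\int_0^1c_1u\,dx,\ \int_0^1c_2u\,dx\Big).\tag{2}$$
The sensors $c_1,c_2\in L^2(0,1)$ are known as functions of $x$. The coefficients $p>0$, $q$ and the state $f\in L^2(0,1)$ are unknown. We prove the following.

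1. For almost every pair of sensors, the output determines $p$ and $q$, simultaneously for all smooth systems. It suffices that $f$ excite $n^\beta$ of the modes $n+1,\dots,2n$, for some $\beta>0$ and infinitely many $n$ (Theorem 1).
2. With finitely many noisy samples, every admissible model that fits the data is close to the true one. The estimate is global, and it allows infinitely many modes and arbitrary bounded noise (Theorem 2).
3. One sensor never suffices, and neither does any finite number of pointwise sensors (Theorem 3).
4. The rates cannot be improved by any finite number of sensors, apart from the constant in the exponent in the analytic case and a loss of $O(\sqrt r)$ derivatives in the $C^r$ case (Theorem 4).

The proof rests on one observation. Since $f$ is unknown, an excited mode $\psi_k$ reveals only its eigenvalue and the line spanned by $\mathcal C\psi_k$. If two systems share these data for many modes, then the difference of their operators must be nearly of low rank on those modes (Proposition 3). For a differential operator, this forces the coefficients to be small.

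## II. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. We set $[N]=\{1,\dots,N\}$ and $\mathcal I_n=\{n+1,\dots,2n\}$. For $\theta=(p,q)$, let $|\theta(x)|=\max\{|p(x)|,|q(x)|\}$ and $\|\theta\|_\infty=\max_{[0,1]}|\theta(x)|$. The $C^r$ norm is the largest supremum norm of a derivative of order at most $r$.

Fix $M\ge2$, an integer $r\ge3$ and $\varrho>1$. We use two classes of real coefficients with $p\ge1/M$ on $[0,1]$:

- $\mathcal K_r=\mathcal K_r(M)$ consists of the pairs with $\|p\|_{C^r},\|q\|_{C^r}\le M$.
- $\mathcal K_\omega$ consists of the pairs that extend holomorphically, with modulus at most $M$, to the interior of the Bernstein ellipse of $[0,1]$ with parameter $\varrho$.

Both classes are convex. For every $r$ we have $\mathcal K_\omega\subset\mathcal K_r(M')$ for some $M'\ge M$.

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the class and on the parameters $I,s,\sigma$ of Assumption 1 below. "For large $n$" means for $n\ge n_0$, where $n_0$ may also depend on the sensors, but not on the system in the class.

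The Dirichlet operator $\mathcal Au=-(pu')'-qu$ has simple eigenvalues $\lambda_1<\lambda_2<\cdots$ and orthonormal eigenfunctions $\psi_k$, normalized by $(p\psi_k')(0)>0$. Objects that belong to $\tilde\theta$ or $\theta^\circ$ carry the same accent. Put
$$B=\int_0^1p^{-1/2},\qquad X(x)=\frac1B\int_0^xp^{-1/2}.$$

**Proposition 1.** Uniformly in $\theta\in\mathcal K_r$ and $x\in[0,1]$,
$$\begin{gathered}\lambda_k=(k\pi/B)^2+O(1),\qquad \psi_k=\sqrt{2X'}\sin(k\pi X)+O(1/k),\\ \psi_k'=k\pi X'\sqrt{2X'}\cos(k\pi X)+O(1),\end{gathered}\tag{3}$$
$$\lambda_k-\lambda_i\ge\gamma(k^2-i^2)\quad(k>i),\qquad \|\psi_k\|_{C^r}\le Ck^r.\tag{4}$$
Moreover, $|\lambda_k-\tilde\lambda_k|\le Ck^2\|\theta-\tilde\theta\|_\infty$. The first two derivatives of $\theta\mapsto\psi_k\in L^2(0,1)$, with respect to $\|\cdot\|_\infty$, are bounded on $\mathcal K_r$ by $Ck$ and $Ck^2$.

*Proof.* The Liouville substitution $\psi=\sqrt{X'}\,u(X)$ gives a Schrödinger operator with uniformly bounded potential, so (3) is the standard asymptotics [13, Ch. 2]. It implies $\lambda_{k+1}-\lambda_k\ge\gamma(2k+1)$ for large $k$. For the remaining $k$, this inequality follows from simplicity and from compactness of the closure of $\mathcal K_r$ in $C^1$. Summation gives the first part of (4). Differentiating the eigenvalue equation gives the second part. The Lipschitz bound for $\lambda_k$ follows from the min-max principle.

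For the last claim, take a circle $|\zeta-\lambda_k|=\gamma k$ on which $|\lambda_i-\zeta|\ge\gamma'(k+|i^2-k^2|)$ for all $i$. On this circle, $(\mathcal A-\zeta)^{-1}$ has norm $O(k)$ from $H^{-1}$ to $H_0^1$. It has norm $O(1)$ from $L^2$ to $H_0^1$ and from $H^{-1}$ to $L^2$. A continuous complex perturbation $h$ of $\theta$ changes $\mathcal A:H_0^1\to H^{-1}$ by $O(\|h\|_\infty)$.

Hence, for $\|h\|_\infty\le\gamma''/k$, the Neumann series converges, and the Riesz projection $P(h)$ satisfies $\|P(h)-P(0)\|\le Ck\|h\|_\infty\le\frac12$. The function $P(h)\psi_k/\langle P(h)\psi_k,\psi_k\rangle^{1/2}$ is therefore holomorphic and bounded on this ball. By continuity it equals $\psi_k(\theta+h)$ for real $h$. Cauchy's estimates finish the proof. ∎

**Proposition 2.** The following known facts hold.

(a) For $0<\varepsilon\le\frac12$, the class $\mathcal K_r$ is covered by $\exp(C\varepsilon^{-1/r})$ sets of $\|\cdot\|_\infty$-diameter at most $\varepsilon$. The class $\mathcal K_\omega$ is covered by $\exp(C\log^2\frac1\varepsilon)$ such sets.

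(b) Let $h\in\mathcal K_r-\mathcal K_r$. If $|h|\le t$ on at least half of an interval $J\subset[0,1]$, then $\sup_J|h|\le C(t+|J|^r)$. Consequently,
$$\operatorname{meas}\{|h|>t\}\le w\quad\Longrightarrow\quad\|h\|_\infty\le C(t+w^r).\tag{5}$$

(c) Let $h\in\mathcal K_\omega-\mathcal K_\omega$. If $|h|\le t$ on a subset of $[0,1]$ of measure at least $w>0$, then $\|h\|_\infty\le Ct^\gamma$, where $C,\gamma$ depend only on $M,\varrho,w$.

Part (a) is due to Kolmogorov and Tikhomirov [14]. Part (b) is the Remez inequality [15] applied to the Taylor polynomial of degree $r-1$. Part (c) is propagation of smallness from measurable sets [16], [17].

## III. The Identification Objective

### A. Measurements and standing assumptions

With $f_k=\langle f,\psi_k\rangle$, the output is
$$y(t)=\sum_{k\ge1}a_ke^{-\lambda_kt},\qquad a_k=f_k\,\mathcal C\psi_k,\qquad \sum_k|a_k|\le\|f\|(\|c_1\|+\|c_2\|).\tag{6}$$
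Unstable modes are allowed.

**Assumption 1.** Fix a nonempty open interval $I\subseteq(0,1)$, profiles $\bar c_1,\bar c_2\in L^2(0,1)$, an amplitude $\sigma>0$ and an integer $s\ge1$. Let $\{e_i\}$ be the orthonormal sine basis of $L^2(I)$, extended by zero. The sensors are
$$c_m=\bar c_m+\sigma\sum_{i\ge1}i^{-s}\zeta_{mi}e_i,\qquad m=1,2,$$
where the $\zeta_{mi}$ are independent standard Gaussian variables. They are drawn once and are then known and fixed.

**Remark 1.** "Almost every pair of sensors" refers to this law. Since $\bar c_m$ and $\sigma$ are arbitrary, good pairs exist arbitrarily close to any given pair. For $s=1$ the perturbations are multiples of Brownian bridges, and in general they lie in $H^{s-1}(I)$. If $\bar c_1=\bar c_2=0$, the sensors vanish outside $I$.

The next assumption is used for exact data.

**Assumption 2.** There is $\beta>0$ such that, for infinitely many $n$, at least $n^\beta$ indices $k\in\mathcal I_n$ satisfy $f_k\ne0$.

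For finite data we use a quantitative version.

**Assumption 3.** We have $\|f\|\le M$. For every $n\ge M$, at least $n/M$ indices $k\in\mathcal I_n$ satisfy $|f_k|\ge e^{-Mn}$. The data are vectors $Y_i$ with
$$|Y_i-y(i\Delta)|\le\delta,\qquad i\in[N],$$
where $\Delta>0$ and $0\le\delta<1$.

Nothing is assumed about the vectors $\mathcal C\psi_k$. They are unknown, and some of them may vanish.

### B. Identification objective and considered regime

Let $\mathcal K$ be $\mathcal K_\omega$ or $\mathcal K_r$, and let $\theta\in\mathcal K$.

**Definition 1.** A *consistent estimate* is any $\tilde\theta\in\mathcal K$ for which some $\tilde f$ with $\|\tilde f\|\le M$ produces an output satisfying $|Y_i-\tilde y(i\Delta)|\le\delta$ for all $i\in[N]$.

Such an estimate exists, since $\theta$ is one. We compare it with the minimax error
$$\mathcal E(\mathcal K)=\inf_{\hat\theta}\ \sup_{\theta,f,Y}\|\hat\theta(Y)-\theta\|_\infty .$$
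The infimum is over all maps from the data to pairs of continuous functions. The supremum is over $\theta\in\mathcal K$ and all $f,Y$ allowed by Assumption 3. Set
$$L=\log(1/\delta)\in(0,\infty],\qquad n_*=\min\{N,\ L,\ (L/\Delta)^{1/3}\}.$$
With a sufficiently large constant $C_*$, which depends on the class and the sensors, we work in the
$$\text{Regime:}\qquad n_*\ge C_*\quad\text{and}\quad N\Delta\ge C_*/n_*.\tag{7}$$
The second condition excludes only very short observation windows. It holds for large $n_*$ whenever $\Delta$ or $N\Delta$ is fixed.

## IV. Identification Problem: Global Analysis

### A. From samples to matched modes

For $\theta,\tilde\theta\in\mathcal K_r$, let $j(k)$ be the smallest index $j$ that minimizes $|\tilde\lambda_j-\lambda_k|$. By (3) and (4), for large $n$ and $k\in\mathcal I_n$,
$$|\tilde\lambda_{j(k)}-\lambda_k|\le Cn,\qquad k,\,j(k)\in\mathcal J_n:=\mathbb N\cap[n/C_0,C_0n],$$
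for a fixed $C_0$. Furthermore, $k\mapsto j(k)$ is at most $C$-to-one on $\mathcal I_n$.

**Definition 2.** The index $k$ is *$\varepsilon$-matched* if, with $j=j(k)$,
$$|\det(\mathcal C\psi_k,\mathcal C\tilde\psi_j)|\le\varepsilon,\qquad |\langle c_1,\psi_k\rangle|\,|\lambda_k-\tilde\lambda_j|\le\varepsilon .$$

This definition does not involve the initial conditions. We verify it with a Prony-type annihilating filter, a discrete analogue of the biorthogonal families of [18].

**Lemma 1.** There is $C_1$ such that the following holds for large $n$. Suppose that
$$N\ge C_1n,\qquad N\Delta\ge C_1/n,\qquad L\ge C_1(n+\Delta n^3).\tag{8}$$
Let $\theta,\tilde\theta\in\mathcal K_r$ and $\|f\|,\|\tilde f\|\le M$, and let $|y(i\Delta)-\tilde y(i\Delta)|\le2\delta$ for $i\in[N]$. Then every $k\in\mathcal I_n$ with $|f_k|\ge e^{-Mn}$ is $e^{-n}$-matched.

*Proof.* Let $j=j(k)$. Let $\tau$ be the smallest multiple of $\Delta$ with $\tau\ge n^{-2}$, so that $\tau\le\Delta+n^{-2}$. Let $\Lambda$ list, with multiplicity, those $\lambda_i$ $(i\ne k)$ and $\tilde\lambda_i$ $(i\ne j)$ that are at most $\lambda_k+n^2$. This list has at most $Cn$ entries. By (4) and the choice of $j$,
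$$|\lambda_i-\lambda_k|\ge\gamma n|i-k|,\qquad |\tilde\lambda_i-\lambda_k|\ge\tfrac12|\tilde\lambda_i-\tilde\lambda_j|\ge\gamma n|i-j|.$$
We have $|e^u-1|\ge\frac12\min\{1,|u|\}$ for real $u$, and $\prod_{i\ge1}\min\{1,i/v\}\ge e^{-v}$ for $v>0$. Therefore
$$\prod_{\mu\in\Lambda}|e^{\tau(\mu-\lambda_k)}-1|\ge2^{-Cn}\prod_{i\ge1}\min\{1,\gamma i/n\}^4\ge e^{-C_2n}.$$

Put $n_1=\lceil(C_2+M+3)n\rceil$ and define
$$\Phi(\lambda)=e^{-n_1\tau(\lambda-\lambda_k)}\prod_{\mu\in\Lambda}\frac{e^{\tau(\mu-\lambda)}-1}{e^{\tau(\mu-\lambda_k)}-1},\qquad G(\lambda)=\frac{e^{-\tau\lambda}-e^{-\tau\tilde\lambda_j}}{e^{-\tau\min\{\lambda_k,\tilde\lambda_j\}}}.$$
Then $\Phi(\lambda_k)=1$ and $\Phi$ vanishes on $\Lambda$. Also $G(\tilde\lambda_j)=0$ and $|G(\lambda_k)|\ge|\lambda_k-\tilde\lambda_j|/(2n^2)$. For $\lambda>\lambda_k+n^2$ we have $|\Phi(\lambda)|\le e^{-(M+3)n}$ and $|G(\lambda)|\le1$.

Both $\Phi$ and $\Phi G$ have the form $\sum_{1\le i\le Cn}b_ie^{-i\tau\lambda}$. Since $\tau n^2\ge1$, their coefficients satisfy
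$$\sum_i|b_i|\le e^{n_1\tau\lambda_k+C_2n}(1+e^{\tau\lambda_k})\prod_{\mu\in\Lambda}(1+e^{\tau\mu})\le e^{C(n+\Delta n^3)}.$$
If $C_1$ is large, (8) ensures that every $i\tau$ in the sum is a sampling time and that $2\delta\sum_i|b_i|\le e^{-(M+3)n}$. Substituting (6) into $\sum_ib_i(y-\tilde y)(i\tau)$, for each of the two filters, gives
$$|a_k-\Phi(\tilde\lambda_j)\tilde a_j|\le e^{-(M+2)n},\qquad |a_k|\,|G(\lambda_k)|\le e^{-(M+2)n}.$$
Take the determinant of the first vector with $\mathcal C\tilde\psi_j$, which removes the term in $\tilde a_j$. Dividing both bounds by $|f_k|$ proves the claim for large $n$. ∎

### B. From matched modes to the operator

The standard deviation of $\langle c_m,w\rangle$ is the Hilbert seminorm
$$\|w\|_*=\sigma\Big(\sum_ii^{-2s}\langle w,e_i\rangle^2\Big)^{1/2}\le\sigma\|w\|.$$
We write $\operatorname{dist}_*$ for the associated distance. As in the embedding theorems [7], [8], we combine a small-ball estimate with a union bound over a finite net.

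**Lemma 2.** Fix $m\in\{1,2\}$, $t>0$, $\nu\ge1$ and $\ell\in\mathbb N$. Let $\mathcal W$ be a deterministic family of at most $\nu^\ell$ subsets of $L^2(0,1)$, each with at most $n^3$ elements. With probability at least $1-n^{-2}$, every $W\in\mathcal W$ admits a subspace $F$ with $\dim F<\ell$ such that
$$w\in W,\quad|\langle c_m,w\rangle|\le t\quad\Longrightarrow\quad\operatorname{dist}_*(w,F)\le n^5\nu t .$$

*Proof.* Among the $w\in W$ with $|\langle c_m,w\rangle|\le t$, select elements successively, each at distance greater than $n^5\nu t$ from the span of its predecessors. If the selection stops before $\ell$ elements are found, take their span as $F$.

Now fix an ordered $\ell$-tuple with these successive distances. Given the preceding pairings, $\langle c_m,w_i\rangle$ is Gaussian with standard deviation at least $n^5\nu t$. Hence all $\ell$ pairings lie in $[-t,t]$ with probability at most $(n^5\nu)^{-\ell}$. There are at most $\nu^\ell n^{3\ell}$ tuples, so the failure probability is at most $n^{-2\ell}$. ∎

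Set $\kappa=(s+2)/(s+r)<1$, and note that $r\kappa\le s+2$.

**Lemma 3.** For $w\in H^r(I)$, we have $\|w\|_{H^2(I)}\le C\|w\|_*^{1-\kappa}\|w\|_{H^r(I)}^\kappa$.

*Proof.* Let $U$ be the $s$-fold primitive of $w$ on $I$ that is orthogonal to all polynomials of degree less than $s$. By this orthogonality, $U=v^{(s)}$ for some $v\in H_0^s(I)$. Integration by parts and Bessel's inequality give $\sum_ii^{2s}\langle v,e_i\rangle^2\le C\|U\|_{L^2(I)}^2$. Thus
$$\|U\|_{L^2(I)}^2=|\langle w,v\rangle|\le C\|w\|_*\|U\|_{L^2(I)}.$$
It follows that $\|U\|_{L^2(I)}\le C\|w\|_*$ and $\|U\|_{H^{s+r}(I)}\le C\|w\|_{H^r(I)}$. Now apply the interpolation inequality $\|U\|_{H^{s+2}}\le C\|U\|_{L^2}^{1-\kappa}\|U\|_{H^{s+r}}^\kappa$. ∎

To each pair $(\theta,\tilde\theta)$ we associate the functions
$$w_{kj}=\langle c_1,\tilde\psi_j\rangle\psi_k-\langle c_1,\psi_k\rangle\tilde\psi_j .$$
They do not depend on $c_2$, and
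$$|\langle c_2,w_{kj}\rangle|=|\det(\mathcal C\psi_k,\mathcal C\tilde\psi_j)|.\tag{9}$$
Since $w_{kk}=0$ when $\theta=\tilde\theta$, a pair of nearby systems can be discretized with a coarse approximation of $\theta$.

**Definition 3.** A set $\mathcal N\subset\mathcal K_r^2$ is an *$\varepsilon$-net* for $\mathcal P\subset\mathcal K_r^2$ if every $(\theta,\tilde\theta)\in\mathcal P$ admits $(\theta^\circ,\tilde\theta^\circ)\in\mathcal N$ such that, with $h=\tilde\theta-\theta$ and $h^\circ=\tilde\theta^\circ-\theta^\circ$,
$$\|h-h^\circ\|_\infty+\|h\|_\infty\|\theta-\theta^\circ\|_\infty\le\varepsilon.\tag{10}$$

In particular, a cover of $\mathcal K\subset\mathcal K_r$ by $Q$ sets of diameter $\varepsilon/(2+2M)$ gives an $\varepsilon$-net for $\mathcal K^2$ with at most $Q^2$ elements.

**Lemma 4.** Assume (10). Let $n$ be large, let $k\in\mathcal I_n$, and let $j=j(k)$ be computed for $(\theta,\tilde\theta)$. Then $\|w_{kj}-w_{kj}^\circ\|\le C\|c_1\|n^3\varepsilon$.

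*Proof.* If $\|h\|_\infty\ge n^{-2}$, both systems are within $2n^2\varepsilon$ of their approximations, and Proposition 1 gives the claim.

Otherwise $|\lambda_k-\tilde\lambda_k|\le C$, so $j=k$. With $d=\tilde\psi_k-\psi_k=\int_0^1D\psi_k(\theta+th)h\,dt$, we have
$$w_{kk}=\langle c_1,d\rangle\psi_k-\langle c_1,\psi_k\rangle d .$$
Proposition 1 and (10) give $\|d\|\,\|\psi_k-\psi_k^\circ\|\le Cn^2\varepsilon$ and
$$\|d-d^\circ\|\le Cn^2\|h\|_\infty(\|\theta-\theta^\circ\|_\infty+\varepsilon)+Cn\varepsilon\le Cn^2\varepsilon .$$
The claim follows because $w_{kk}$ is bilinear in $(d,\psi_k)$. ∎

The next proposition is the main step.

**Proposition 3.** Let $\mathcal K\subset\mathcal K_r$. For each large $n$, let $\mathcal P\subset\mathcal K^2$, $\varepsilon\in(0,1)$, $\nu\ge1$ and $\ell\in\mathbb N$ be given. They may depend on $n$, but not on the sensors. Suppose that

(i) $\mathcal K$ is covered by at most $\nu^\ell$ sets of diameter at most $n^{-s-8}/\nu$;

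(ii) $\mathcal P$ has an $\varepsilon$-net with at most $\nu^\ell$ elements.

Then, almost surely, the following holds for all large $n$. If $(\theta,\tilde\theta)\in\mathcal P$ and $S\subset\mathcal I_n$ consists of $\varepsilon$-matched indices, then $\operatorname{span}\{\psi_k\}_{k\in S}$ has a subspace of codimension at most $C\ell$ on which
$$\|(\tilde{\mathcal A}-\mathcal A)u\|_{L^2(I)}\le\eta\|u\|,\qquad \eta:=Cn^{2s+20}\nu^2\varepsilon^{1-\kappa}.\tag{11}$$

*Proof.* We apply Lemma 2 twice for each $n$. By the Borel–Cantelli lemma, almost surely both conclusions hold for all large $n$. Set $\upsilon=n^{-s-6}/\nu$.

*Step 1: few modes are hidden from the first sensor.* We claim that, for every $\theta\in\mathcal K$,
$$\#\{k\in\mathcal J_n:|\langle c_1,\psi_k\rangle|\le\upsilon\}\le C\ell.\tag{12}$$
Choose a point $\theta^\circ\in\mathcal K$ in each set of the cover (i). Apply Lemma 2 to $c_1$, with $t=2\upsilon$ and the sets $\{\psi_k^\circ\}_{k\in\mathcal J_n}$.

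Given $\theta$, take $\theta^\circ$ within $\upsilon/n^2$ of it. If $k$ is counted in (12), then
$$|\langle c_1,\psi_k^\circ\rangle|\le\upsilon+C\|c_1\|\upsilon/n\le2\upsilon .$$
Hence $\operatorname{dist}_*(\psi_k^\circ,F)\le2n^{-s-1}$, where $\dim F<\ell$ and $F$ does not depend on $k$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{e_i\}_{i\le Kn}$. By (3), $\|\psi_k^\circ\|_{L^2(I)}$ is bounded below. One integration by parts gives
$$\sum_{i>Kn}\langle\psi_k^\circ,e_i\rangle^2\le\frac C{Kn}+\frac C{K^2}.$$
We can thus fix $K$ so that $\|\Pi\psi_k^\circ\|\ge\gamma$ for all $k\in\mathcal J_n$.

Since $\|\Pi w\|\le Cn^s\|w\|_*$, each counted $\Pi\psi_k^\circ$ is within $C/n$ of $\Pi F$ in $L^2$. The orthogonal projection of $\psi_k^\circ$ onto $\Pi F$ therefore has norm at least $\gamma/2$. By Bessel's inequality, the squares of these norms sum to at most $\dim\Pi F<\ell$. This proves (12).

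*Step 2: the functions $w_{k,j(k)}$ lie near a small subspace.* Condition on $c_1$. Apply Lemma 2 to $c_2$, with $t=n^4\varepsilon$ and the sets $\{w_{kj}^\circ\}_{k,j\in\mathcal J_n}$, one set for each element of the net (ii).

Given $(\theta,\tilde\theta)\in\mathcal P$, choose a net element that satisfies (10). For $k\in S$, equation (9) and Lemma 4 give
$$|\langle c_2,w_{k,j(k)}^\circ\rangle|\le\varepsilon+C\|c_1\|\|c_2\|n^3\varepsilon\le n^4\varepsilon .$$
Using Lemma 4 once more, we obtain a subspace $F$ with $\dim F<\ell$ and
$$\operatorname{dist}_*(w_{k,j(k)},F)\le2n^9\nu\varepsilon,\qquad k\in S.\tag{13}$$

*Step 3: passage to the operators.* Apply (12) to both $\theta$ and $\tilde\theta$. After deleting at most $C\ell$ indices from $S$, we obtain a set $S'$ on which $|\langle c_1,\psi_k\rangle|>\upsilon$ and $|\langle c_1,\tilde\psi_{j(k)}\rangle|>\upsilon$. In particular,
$$|\lambda_k-\tilde\lambda_{j(k)}|\le\varepsilon/\upsilon,\qquad k\in S'.\tag{14}$$
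For $\xi\in\mathbb R^{S'}$ define
$$T\xi=\sum_{k\in S'}\xi_k\frac{w_{k,j(k)}}{\langle c_1,\tilde\psi_{j(k)}\rangle}=\sum_{k\in S'}\xi_k\big(\psi_k-\beta_k\tilde\psi_{j(k)}\big),\qquad|\beta_k|\le\|c_1\|/\upsilon .$$

Replacing each $w_{k,j(k)}$ by its approximation in $F$ gives a map of rank less than $\ell$. Let $V_0$ be its kernel. For large $n$ and $\xi\in V_0$, (13) and (4) yield
$$\|T\xi\|_*\le n^{10}\nu\varepsilon\upsilon^{-1}|\xi|,\qquad\|T\xi\|_{H^r}\le n^{r+1}\upsilon^{-1}|\xi| .$$
By Lemma 3,
$$\|T\xi\|_{H^2(I)}\le Cn^{s+12}\nu\upsilon^{-1}\varepsilon^{1-\kappa}|\xi|,\qquad\xi\in V_0.\tag{15}$$

Let $Z=\operatorname{diag}\{\tilde\lambda_{j(k)}\}_{k\in S'}$ and $u=\sum_{k\in S'}\xi_k\psi_k$. In the displacement $\tilde{\mathcal A}T-TZ$ (cf. [19]), the functions $\tilde\psi_{j(k)}$ cancel, and we get
$$(\tilde{\mathcal A}-\mathcal A)u=\tilde{\mathcal A}T\xi-TZ\xi-\sum_{k\in S'}\xi_k(\lambda_k-\tilde\lambda_{j(k)})\psi_k .$$
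The subspace $\{\xi\in V_0:Z\xi\in V_0\}$ has codimension at most $2\ell$ in $\mathbb R^{S'}$. On it, (15) applies to both $\xi$ and $Z\xi$. Together with (14), $\|Z\|\le Cn^2$ and $\|u\|=|\xi|$, this gives (11). ∎

We now relate (11) to the coefficients. With $g=(p-\tilde p)/p$,
$$(\tilde{\mathcal A}-\mathcal A)u=(q-\tilde q-qg)u-g\,\mathcal Au+pg'u'.\tag{16}$$
On $\operatorname{span}\{\psi_k\}_{k\in\mathcal I_n}$ we have $\|\mathcal Au\|\le Cn^2\|u\|$ and $\|u'\|\le Cn\|u\|$.

We also use an elementary bound on the Hilbert–Schmidt norm. If an operator $R$ on a $J$-dimensional Hilbert space has norm at most $a$ on a subspace of codimension at most $\ell'$, then
$$\|R\|_{\mathrm{HS}}^2\le\ell'\|R\|^2+Ja^2.\tag{17}$$

**Lemma 5.** Suppose that the conclusion (11) holds for a set $S\subset\mathcal I_n$ with $|S|\ge n/M$. Then, for large $n$,
$$\operatorname{meas}\{x\in I:|\theta(x)-\tilde\theta(x)|>n\eta\}\le C\ell/n .$$

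*Proof.* By (16), $(\tilde{\mathcal A}-\mathcal A)\psi_k=b\cdot v_k$, where
$$b=(q-\tilde q-qg,\ -n^2g,\ npg'),\qquad v_k=(\psi_k,\ n^{-2}\lambda_k\psi_k,\ n^{-1}\psi_k').$$
Note that $|b(x)|\ge\gamma|\theta(x)-\tilde\theta(x)|$.

Put $x_k=k/n$. By (3), $v_k=D(x)v_k^0+O(1/n)$, where $D(x)$ is diagonal with entries in $[\gamma,C]$ and
$$v_k^0=\big(\sin k\pi X,\ x_k^2\sin k\pi X,\ x_k\cos k\pi X\big).$$
Expanding the products of sines and cosines gives
$$\sum_{k\in S}v_k^0(v_k^0)^\top=\frac12\sum_{k\in S}\begin{pmatrix}1&x_k^2&0\\x_k^2&x_k^4&0\\0&0&x_k^2\end{pmatrix}+\Omega(x).$$
The upper $2\times2$ block of the constant matrix has trace at most $Cn$. Its determinant is
$$\frac14\sum_{i<k,\ i,k\in S}(x_k^2-x_i^2)^2\ge\gamma|S|^4/n^2\ge\gamma n^2 .$$
So the smallest eigenvalue of the constant matrix is at least $\gamma n$.

Each entry of $\Omega$ is a sum of at most $n$ distinct harmonics $\cos2k\pi X$ or $\sin2k\pi X$ with bounded coefficients. Hence $\int_0^1\|\Omega(x)\|^2dx\le Cn$. By Chebyshev's inequality, outside a set $E_0$ of measure at most $C/n$,
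$$\sum_{k\in S}(b(x)\cdot v_k(x))^2\ge\gamma n|b(x)|^2 .$$

Let $E=\{x\in I\setminus E_0:|b(x)|>\sqrt n\,\eta\}$. On $\operatorname{span}\{\psi_k\}_{k\in S}$ define
$$Ru=\mathbf 1_E\,|b|^{-1}(\tilde{\mathcal A}-\mathcal A)u .$$
Then $\|R\|\le C$ by (16), and $\|R\|_{\mathrm{HS}}^2\ge\gamma n\operatorname{meas}E$. On the subspace in (11), the norm of $R$ is at most $n^{-1/2}$. Thus (17) gives $\gamma n\operatorname{meas}E\le C\ell+1$. For large $n$, the set in the statement is contained in $E\cup E_0$. ∎

### C. Identifiability and error bounds

**Theorem 1.** Under Assumption 1, almost every pair of sensors has the following property. Let $\theta,\tilde\theta\in C^\infty[0,1]^2$ have positive diffusivities, and let $f,\tilde f\in L^2(0,1)$. Suppose that $f$ satisfies Assumption 2. If $y=\tilde y$ on an open time interval, or at all times $i\Delta$, $i\in\mathbb N$, for some $\Delta>0$, then
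$$p=\tilde p\quad\text{and}\quad q=\tilde q\quad\text{on }I .$$
If $I=(0,1)$, or if both systems have analytic coefficients, then $\theta=\tilde\theta$ on $[0,1]$, and $f_k=\tilde f_k$ whenever $\mathcal C\psi_k\ne0$.

*Proof.* Let $A=4s+42$. For all integers $r\ge s+4$ and $M\ge2$, apply Proposition 3 with
$$\mathcal K=\mathcal K_r(M),\quad\mathcal P=\mathcal K^2,\quad\varepsilon=n^{-A},\quad\nu=2,\quad\ell=\lceil Cn^{A/r}\rceil .$$
Its hypotheses hold by Proposition 2(a). Since $\kappa\le\frac12$, we have $\eta\le C/n$. Fix sensors in the intersection of these countably many events of probability one.

Now take two systems as in the statement. From here on, constants may depend on them. By analyticity in time, we may assume that the outputs agree at all times $i\Delta$. Letting $i\to\infty$ and removing leading terms one at a time shows that the two series (6) have the same coefficient at every exponent. If $f_k\ne0$, then either $\mathcal C\psi_k=0$, or $\lambda_k=\tilde\lambda_{j(k)}$ and $a_k=\tilde a_{j(k)}$. In both cases $k$ is $0$-matched.

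Choose $r\ge s+4$ with $A/r<\beta$, and $M$ with $\theta,\tilde\theta\in\mathcal K_r(M)$. Let $S=\{k\in\mathcal I_n:f_k\ne0\}$, where $n\to\infty$ along a sequence with $|S|\ge n^\beta$. Then $\ell=o(|S|)$. Let $R$ be $\tilde{\mathcal A}-\mathcal A$, viewed as a map from $\operatorname{span}\{\psi_k\}_{k\in S}$ to $L^2(I)$.

Suppose that $\theta\not\equiv\tilde\theta$ on $I$. Put $\mu=n^2$ if $p\not\equiv\tilde p$ on $I$, and $\mu=1$ otherwise. By (3) and the Riemann–Lebesgue lemma, $\int_I\varphi^2\psi_k^2\to\int_I\varphi^2X'$ for continuous $\varphi$. Use this in (16), with $\varphi=g$ in the first case and $\varphi=q-\tilde q$ in the second. For large $n$ we obtain $\|R\|\le C\mu$ and $\|R\psi_k\|_{L^2(I)}\ge\gamma\mu$ for all $k\in S$. Now (11) and (17) give
$$\gamma^2\mu^2|S|\le C\ell\mu^2+\eta^2|S| .$$
This contradicts $\ell=o(|S|)$ and $\eta\to0$. The remaining assertions follow from analytic continuation and from $a_k=\tilde a_k$. ∎

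**Remark 2.** The null set in Theorem 1 does not depend on the systems or their initial conditions, and no excitation is required of $\tilde f$. For any given $\theta$ we have $\|\psi_k\|_*>0$ for all $k$, so almost surely no $\mathcal C\psi_k$ vanishes. In the last case of the theorem, the whole initial condition is then determined as well.

**Theorem 2.** Under Assumption 1, for almost every pair of sensors there is $C_*$ such that the following holds in the regime (7). Let $\theta\in\mathcal K$, let $f$ and $Y$ satisfy Assumption 3, and let $\tilde\theta$ be any consistent estimate.

(a) If $\mathcal K=\mathcal K_\omega$, with $I$ arbitrary, then $\|\tilde\theta-\theta\|_\infty\le e^{-\gamma n_*}$.

(b) If $\mathcal K=\mathcal K_r$ and $I=(0,1)$, then $\|\tilde\theta-\theta\|_\infty\le Cn_*^{-r+(3s+26)\lceil\sqrt r\rceil}$.

*Proof.* In case (a), regard $\mathcal K_\omega$ as a subset of $\mathcal K_{s+4}(M')$, so that $\kappa=\frac12$. In both cases take $n=\lfloor\gamma_0n_*\rfloor$. If $\gamma_0$ is small and $C_*$ is then chosen large, (7) implies (8). By Lemma 1 and Assumption 3, at least $n/M$ indices in $\mathcal I_n$ are $e^{-n}$-matched. Hence Proposition 3 and Lemma 5 can be used with any $\varepsilon\in[e^{-n},1)$. The parameters below depend only on $n$, so a single event of probability one serves all $N,\Delta,\delta$.

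(a) Take $\ell=\lceil\alpha n\rceil$, with $\alpha>0$ so small that the bound in Lemma 5 is at most $|I|/2$ for large $n$. Put
$$\mathcal P=\mathcal K_\omega^2,\qquad\varepsilon=e^{-bn},\qquad\nu=e^{bn/8},\qquad0<b\le1 .$$
For large $n$, Proposition 2(a) provides a cover and a net, at the scales in (i) and (ii), with at most $\exp(Cb^2n^2)$ elements. Here $C$ does not depend on $b$. Since $\nu^\ell\ge\exp(\alpha bn^2/8)$, both hypotheses hold for a small fixed $b$.

Now $\eta=Cn^{2s+20}e^{-bn/4}$. By Lemma 5, $|\theta-\tilde\theta|\le e^{-bn/5}$ on at least half of $I$. Proposition 2(c) completes the proof.

(b) We shrink, step by step, the set on which the error can be large. Define
$$\mathcal P(t,w)=\big\{(\theta,\tilde\theta)\in\mathcal K_r^2:\operatorname{meas}\{|\theta-\tilde\theta|>t\}\le w\big\},\qquad0<t\le\tfrac12 .$$
We first show that $\mathcal P(t,w)$ has a $Ct$-net $\mathcal N$ with
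$$\log|\mathcal N|\le C(1+wt^{-1/r})\log(1/t).\tag{18}$$

Divide $[0,1]$ into $\lceil t^{-1/r}\rceil$ equal cells, and let $h=\tilde\theta-\theta$. The set $\{|h|>t\}$ fills more than half of at most $4wt^{-1/r}$ cells. On all other cells, $|h|\le Ct$ by Proposition 2(b). Record the exceptional cells. On each of them, record the Taylor coefficients of $h$ of order less than $r$, rounded to multiples of $t$. This determines $h$ within $Ct$, and the logarithm of the number of records obeys the bound in (18).

Next, cover $\mathcal K_r$ by sets of diameter $t/(2t+2w^r)$ and record a set that contains $\theta$. By Proposition 2(a), this adds at most $C(1+wt^{-1/r})$ to the logarithm. By (5), two pairs with the same records satisfy (10) with $\varepsilon=Ct$. Choosing one pair for each record that occurs proves (18).

Let $m=\lceil\sqrt r\rceil$. We may assume $r>(3s+26)m$, since otherwise (b) is trivial. For $0\le i\le m-1$, put
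$$t_i=n^{-r+2m+(3s+24)i},\qquad w_i=n^{-i/m}.$$
We prove by induction that our pair $(\theta,\tilde\theta)$ belongs to $\mathcal P(t_i,w_i)$. This holds for $i=0$, because $w_0=1$.

Suppose that it holds for some $i\le m-2$. Since $t_i^{-1/r}\le n^{1-2/m}$, the right-hand side of (18) is at most $Cn^{1-(i+2)/m}\log n$. Apply Proposition 3 with
$$\mathcal P=\mathcal P(t_i,w_i),\qquad\varepsilon=Ct_i,\qquad\nu=2,\qquad\ell=\lceil n^{1-(i+3/2)/m}\rceil .$$
For large $n$, hypothesis (ii) follows from (18). Hypothesis (i) follows from Proposition 2(a), because $\ell\ge n^{1/(2m)}$ and $(s+8)/r<1/(3m)$. Since $t_i^{-\kappa}\le n^{s+2}$, for large $n$ we have
$$n\eta\le Cn^{3s+23}t_i\le t_{i+1},\qquad C\ell/n\le w_{i+1}.$$
Lemma 5 completes the induction. Finally, (5) gives
$$\|\theta-\tilde\theta\|_\infty\le C(t_{m-1}+w_{m-1}^r)\le Cn^{-r+(3s+26)m}.\qquad∎$$

## V. Optimality

### A. Number and type of sensors

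**Theorem 3.** (a) For every single sensor $c\in L^2(0,1)$, there are two systems with distinct analytic coefficients, and with initial conditions that excite every mode, whose outputs coincide for all $t>0$.

(b) For every nonempty open interval $U\subset(0,1)$, there are two smooth systems with distinct diffusivities, and with initial conditions that excite every mode, whose solutions coincide outside $U$ for all $t>0$. Hence finitely many pointwise sensors never identify all smooth systems, and neither do sensors that all vanish on $U$.

*Proof.* We use the classical Liouville transformation. Given a smooth increasing diffeomorphism $X$ of $[0,1]$, put
$$a=\sqrt{X'},\qquad p=(X')^{-2},\qquad q=-(pa')'/a .$$
Direct differentiation gives $\mathcal A[a\,u(X)]=-a\,u''(X)$. Thus $\lambda_k=k^2\pi^2$ and $\psi_k=\sqrt{2X'}\sin(k\pi X)$.

(a) Take $X_b(x)=(1+b)x/(1+bx)$ for $b\in(0,1)$. The diffusivities $p_b=(1+bx)^4/(1+b)^2$ are pairwise distinct. Each function $m_k(b)=\langle c,\psi_k^b\rangle$ is real analytic, so it either vanishes identically or has at most countably many zeros. Choose $b\ne\tilde b$ outside the zero sets of all nontrivial $m_k$.

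If $m_k\not\equiv0$, set $f_k=e^{-k}m_k(\tilde b)$ and $\tilde f_k=e^{-k}m_k(b)$. Otherwise set $f_k=\tilde f_k=e^{-k}$. All these coefficients are nonzero, and the two outputs agree term by term.

(b) Compare the identity with a different diffeomorphism $X$ that equals the identity outside a compact subset of $U$. Take $f_k=\tilde f_k=e^{-k}$. The eigenvalues coincide, and the eigenfunctions coincide outside $U$. ∎

### B. Minimax lower bounds

The following proof uses the antipodal argument from the theory of nonlinear widths [20].

**Theorem 4.** Replace (2) by any $m$ sensors in $L^2(0,1)$. There are constants $C,\gamma>0$, depending only on the sensors and the class, such that for $n_*\ge1$,
$$\mathcal E(\mathcal K_\omega)\ge e^{-Cn_*},\qquad\mathcal E(\mathcal K_r)\ge\gamma n_*^{-r}.$$

*Proof.* Let $n=\lceil n_*\rceil+n_1$, where the constant $n_1\in\mathbb N$ is chosen below, and let $D=(2m+1)n+1$. We define a sphere $\mathbb S$ in a $D$-dimensional space as follows.

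- For $\mathcal K_\omega$, take the real polynomials of degree less than $D$ with supremum norm $\varrho^{-D}$ on $[0,1]$.
- For $\mathcal K_r$, take the elements of $\operatorname{span}\{\cos i\pi x\}_{i=0}^{D-1}$ with supremum norm $(\pi D)^{-r}$.

By Bernstein's inequalities, $(1,q)$ belongs to the class for every $q\in\mathbb S$. Give this system the initial condition $\sum_ke^{-k}\psi_k$, which satisfies Assumption 3. The map
$$q\longmapsto\big(\lambda_k,\ \mathcal C\psi_k,\ y(k\Delta)\big)_{k\in[n]}\in\mathbb R^{D-1}$$
is continuous on $\mathbb S$. By the Borsuk–Ulam theorem, it takes the same value at some $q$ and at $-q$.

These two systems have the same first $n$ samples, and the same first $n$ terms in (6). Since $\lambda_k,\tilde\lambda_k\ge\pi^2k^2-1$, for $i>n$ we obtain
$$|y(i\Delta)-\tilde y(i\Delta)|\le2\|\mathcal C\|\sum_{k>n}e^{-k-\Delta n^3}\le2\|\mathcal C\|e^{-n-\Delta n^3}.$$
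Choose $n_1$ with $e^{n_1}\ge2\|\mathcal C\|$. If $n_*=N$, all available samples agree. Otherwise $n+\Delta n^3\ge L+n_1$, so all samples agree within $\delta$. In either case one data set is admissible for both systems. Every estimator therefore errs by at least $\|q\|_\infty$ on one of them. ∎

**Remark 3.** Theorems 2 and 4 show that $\log(1/\mathcal E(\mathcal K_\omega))\asymp n_*$ in the regime (7). This has three consequences.

- With exact samples in a fixed time window, the optimal error is $e^{-\Theta(N)}$. The super-exponential accuracy obtained for eigenvalues in [2] is thus unattainable for the coefficients.
- With $N=\lceil L\rceil$ and $\Delta=K/L^2$, for a large constant $K$, the error is at most $\delta^\gamma$. Logarithmically many samples give Hölder stability.
- With fixed $\Delta$, the error is at least $\exp(-CL^{1/3})$ for small $\delta$, however many samples are taken. Large steps improve the condition numbers for the structured noise of [1], but they limit the accuracy under general noise.

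**Remark 4.** Some excitation assumption is necessary. The antipodal argument above, applied with $f=\sum_{k\le n}\psi_k$, produces distinct analytic systems with identical outputs for any finite set of sensors. We do not know whether Assumption 2 is the weakest possible condition.

**Remark 5.** The loss in Theorem 2(b) has not been optimized, and that bound is informative only for large $r$. Theorem 2 applies to every method that fits the data to the noise level within the class, but we do not give a polynomial-time method for finding such a fit.
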